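# Momentum Lets Non-IID Federated Learning Use Any Local Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning saves communication by letting each client take $K$ local steps. For general $L$-smooth non-convex objectives, however, existing theory needs the local learning rate $\eta$ to satisfy $\eta KL\lesssim1$. Cheng, Huang, Wu and Yuan (2024) showed that momentum allows $\eta$ to stay constant, provided the constant is small. This paper asks which constants are allowed, and proves that all of them are. For every $\eta>0$ and every $K$, their algorithms FedAvg-M and SCAFFOLD-M converge at rate $O(R^{-1/2})$ in $R$ rounds, without modification and without bounded data heterogeneity. We also determine the cost. With $H=\eta(K-1)L$, the worst-case error of optimally tuned FedAvg-M for large $R$ is

$$\Theta\left(\sqrt{\frac{(1+H)L\Delta}{R}\Big(\frac{\sigma^2}{NK}+HL\Delta\Big)}\right).$$

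Large local learning rates reverse the known tuning rule: the global learning rate $\gamma$ must be *large* relative to the momentum coefficient $\beta$. With exact gradients, large $H$ and small $\beta$, the threshold for convergence from all initial states is $\gamma L/\beta\asymp H^{7/3}$.

## 1 Introduction

In federated learning (FL), many clients train one model while keeping their data on their own devices. Communication is expensive, so FedAvg (McMahan et al., 2017) lets each client take several gradient steps between synchronizations. On non-iid data these steps pull the clients apart. SCAFFOLD (Karimireddy et al., 2020) corrects this drift with control variables.

Cheng et al. (2024) study a simple alternative. Each local direction gives weight $\beta$ to a fresh stochastic gradient and weight $1-\beta$ to a global momentum vector $g^r$. The resulting method, FedAvg-M, coincides with FedCM (Xu et al., 2021). They prove that it converges without bounded heterogeneity, and that its local learning rate $\eta$ need not decay with the number of rounds. Only $\beta$ and the global learning rate $\gamma$ decay.

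Their constant must still be small, and the restriction is not a technicality. Even as $\beta\to0$, each client travels about $\eta K\|g^r\|$ per round. Along this path the gradient can change by $\eta KL\|g^r\|$. When $\eta KL\gg1$, this change is much larger than $g^r$ itself, and the local steps can no longer be treated as a perturbation. The ordinary choice $\eta=1/L$ with many local steps is already in this regime. We therefore ask:

*Which constant local learning rates does momentum permit, and what does each one cost?*

### 1.1 Main results and contributions

Write $H=\eta(K-1)L$ and $\kappa=1+H$.

With full client participation:

- **Every local learning rate works.** FedAvg-M converges at rate $O(R^{-1/2})$ for every $H$, under unbounded heterogeneity (Theorem 1).
- **The rate is tight.** No choice of $\beta$ and $\gamma$ improves its leading term by more than a numerical factor (Theorem 2).
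- **Stability has a sharp threshold.** For large $H$, the method converges if $\gamma L/\beta\ge4H^{7/3}$. If this ratio is below a small multiple of $H^{7/3}$, it can orbit forever, even with identical clients and exact gradients (Theorem 3).

With partial client participation:

- **SCAFFOLD-M also admits every local learning rate.** Its leading term has linear speedup in the number of sampled clients for every $H$ (Theorem 4).

**Table 1.** Admissible local learning rates and leading error terms as $R\to\infty$. No row assumes bounded heterogeneity. Notation is defined in Section 2, and $S$ is the number of sampled clients.

| Algorithm | Local learning rate | Leading term |
|---|---|---|
| FedAvg-M (Cheng et al., 2024) | $H\lesssim\min\{1,\frac{\sigma^2}{NKL\Delta}\}$ | $\sqrt{\frac{L\Delta\sigma^2}{NKR}}$ |
| **FedAvg-M (Thms. 1 and 2, tight)** | **any** | $\sqrt{\frac{\kappa L\Delta}{R}\left(\frac{\sigma^2}{NK}+HL\Delta\right)}$ |
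| SCAFFOLD-M (Cheng et al., 2024) | $H\lesssim\sqrt S/N$ | $\sqrt{\frac{L\Delta\sigma^2}{SKR}}$ |
| **SCAFFOLD-M (Thm. 4)** | **any** | $\sqrt{\frac{\kappa L\Delta\sigma^2}{SKR}}$ |

### 1.2 Related work

**FL with momentum.** The closest work is Cheng et al. (2024). We use their algorithms and two of their proof ideas: bounding client gradients through the distance travelled from $x^0$, and a recursion for the error of the control variables, which goes back to Karimireddy et al. (2020). Zaccone et al. (2025) show that FedCM remains sensitive to heterogeneity under cyclic partial participation. Our lower bound concerns full participation.

**FL with large local steps.** Local learning rates beyond $1/(KL)$ are known to work under extra structure. Examples are strong convexity (Mishchenko et al., 2022), Hessian similarity (Tovmasyan et al., 2026) and separable logistic regression (Crawshaw et al., 2025). We know of no earlier guarantee for FedAvg, SCAFFOLD or their momentum variants that covers every $\eta$ on general smooth non-convex objectives. The bias of FedAvg with fixed $\eta$ is studied by Charles and Konečný (2021), and Glasgow et al. (2022) give lower bounds in the convex case.

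**Momentum with lookahead.** Evaluating the gradient at one point ahead of the iterate produces a damping that depends on curvature. This is the implicit form (Alecsa et al., 2021) of Hessian-driven damping (Alvarez et al., 2002), and it is related to implicit gradient transport (Arnold et al., 2019). Our first Lyapunov function follows this line of work. The new difficulty is that local steps evaluate gradients at $K$ different distances ahead, which can inject energy. Our rotating counterexample is in the spirit of the heavy-ball cycles of Goujaud et al. (2023), but it persists as $\beta,\gamma\to0$.

## 2 Problem setup

We minimize

$$f(x)=\frac1N\sum_{i=1}^Nf_i(x),\qquad f_i(x)=\mathbb E_{\xi_i\sim\mathcal D_i}[F(x;\xi_i)],$$

where $f^*=\inf f>-\infty$.

**Assumption 1 (smoothness).** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (stochastic gradients).** Samples are independent. For all $x$ and $i$, $\mathbb E\nabla F(x;\xi_i)=\nabla f_i(x)$ and $\mathbb E\|\nabla F(x;\xi_i)-\nabla f_i(x)\|^2\le\sigma^2$.

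Let $\Delta>0$ and $G_0$ be upper bounds on $f(x^0)-f^*$ and $\frac1N\sum_i\|\nabla f_i(x^0)\|^2$. We take $K\ge2$, since $\eta$ has no effect when $K=1$, and set

$$h=\eta(K-1),\qquad H=hL,\qquad\kappa=1+H.$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only numerical constants.

## 3 FedAvg with momentum at any local learning rate

### 3.1 Convergence rate

**Algorithm.** FedAvg-M takes an initial state $(x^0,g^0)$ and parameters $\eta,\gamma>0$, $\beta\in(0,1]$. In round $r$, client $i$ starts from $x_i^{r,0}=x^r$ and performs

$$x_i^{r,k+1}=x_i^{r,k}-\eta\big[\beta\nabla F(x_i^{r,k};\xi_i^{r,k})+(1-\beta)g^r\big],\qquad 0\le k<K.\tag{1}$$

The server then sets

$$g^{r+1}=\frac1{\eta NK}\sum_{i=1}^N(x^r-x_i^{r,K}),\qquad x^{r+1}=x^r-\gamma g^{r+1}.\tag{2}$$

**Convergence property.**

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\eta>0$ be arbitrary. With $g^0=0$, $\gamma=\kappa^3\beta/L$ and $\beta$ as in (10), FedAvg-M satisfies*

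$$\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla f(x^r)\|^2\lesssim\sqrt{\frac{\kappa L\Delta}{R}\Big(\frac{\sigma^2}{NK}+HL\Delta\Big)}+\Big(\frac{HL\Delta\sqrt{G_0+\sigma^2/K}}{R}\Big)^{2/3}+\frac{\kappa^2L\Delta}{R}.$$

For the converse, let $\mathrm{Err}_R(\beta,\gamma)$ be the supremum of the left side, with $g^0=0$, over all problems that satisfy Assumptions 1 and 2, have gap at most $\Delta$, and have $G_0\le2L\Delta$.

**Theorem 2.** *For all $L,\Delta,\eta>0$, $\sigma\ge0$, $K\ge2$ and even $N$,*

$$\liminf_{R\to\infty}\ \sqrt R\inf_{\beta\in(0,1],\ \gamma>0}\mathrm{Err}_R(\beta,\gamma)\ \gtrsim\ \sqrt{\kappa L\Delta\Big(\frac{\sigma^2}{NK}+HL\Delta\Big)}.$$

*The hard problems have dimension at most two, and all their clients have the same gradient at $x^0$.*

The proofs are in Appendices B.1 and B.2.

**Comparison with Cheng et al. (2024).** Letting $\eta\to0$ in Theorem 1 recovers their rate. For large $R$, their conditions amount to $H\lesssim\min\{1,\sigma^2/(NKL\Delta)\}$. Theorems 1 and 2 show that this is exactly the range in which their leading term is attainable, and they give the rate everywhere outside it.

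Two separate costs appear there. The factor $\kappa$ ends the speedup from local steps at $K\asymp1/(\eta L)$. The term $HL\Delta$ is due to unbounded heterogeneity, which acts like a noise that does not average out over clients.

**The role of $\beta$.** As in Cheng et al. (2024), $\beta$ decreases with $R$, so the weight $\beta\eta$ of a fresh gradient does too. This cannot be avoided. The proof of Theorem 2 shows that an error of order $R^{-1/2}$ forces both $\beta$ and $\gamma$ to have order $R^{-1/2}$.

### 3.2 Stability threshold

Cheng et al. (2024) require $\gamma L/\beta\le1/6$, whereas Theorem 1 uses $\gamma L/\beta=\kappa^3$. The next result shows that the ratio has to grow with $H$, and determines how fast.

**Theorem 3.** *There are numerical constants $c_1,C_1>0$ with the following property. Let $\sigma=0$ and $H\ge C_1$, fix $\tau>0$, and run FedAvg-M with $\gamma=\tau\beta$. There are $\beta_0,C>0$, depending only on $\eta,K,L,\tau$, such that:*

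*(i) If $\tau L\ge4H^{7/3}$, then for every problem satisfying Assumption 1, every $g^0$ and every $\beta\le\beta_0/\sqrt R$,*

$$\frac1R\sum_{r=0}^{R-1}\|\nabla f(x^r)\|^2\le C\Big(\frac{L\Delta+\|g^0\|^2}{\beta R}+\beta^2G_0\Big).$$

*(ii) If $\tau L\le c_1H^{7/3}$, then for every $\beta\le\beta_0$ there are a bounded $L$-smooth function on $\mathbb R^4$, shared by all clients, and a state $(x^0,g^0)$ such that*

$$\|\nabla f(x^r)\|^2\ge(L\Delta+\|g^0\|^2)/C>0\qquad\text{for all }r\ge0.$$

The proof is in Appendix B.3. In particular, the ratio used by Cheng et al. (2024) is unstable once $H$ exceeds a numerical constant, however small $\beta$ and $\gamma$ are.

**Intuition on the effect of large local steps.** This paragraph is informal. For small $\beta$, all clients query points near $x-t_kg$, where $t_k=k\eta$. Define

$$A(x,g)=\frac1K\sum_{k=0}^{K-1}\nabla f(x-t_kg),\qquad D(x,g)=\frac1K\sum_{k=0}^{K-1}\Big(t_k-\frac h2\Big)\nabla f(x-t_kg).\tag{3}$$

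The method follows the flow $\dot x=-g$, $\tau\dot g=A-g$. Averaging the objective along the local path gives

$$\frac{d}{dt}\Big[\frac1K\sum_kf(x-t_kg)+\frac{\tau+h/2}{2}\|g\|^2\Big]=-\|g\|^2-\frac{h\tau}2\|\dot g\|^2-\langle D,\dot g\rangle.$$

The mean lookahead $h/2$ dissipates energy. Only the spread of the query points, measured by $D$, can add energy. Since $\|D\|\le Lh^2\|g\|/4$, dissipation wins when $\tau L\gtrsim H^3$.

The query points are also symmetric about their midpoint. This makes the leading part of $\langle D,\dot g\rangle$ a time derivative, which lowers the exponent from $3$ to $7/3$.

## 4 SCAFFOLD with momentum at any local learning rate

**Algorithm.** SCAFFOLD-M (Cheng et al., 2024) keeps control variables $c_i^r$ with mean $c^r$. In each round it samples a uniformly random set $\mathcal S_r$ of $S$ clients. These clients run (1) with $\nabla F$ replaced by $\nabla F-c_i^r+c^r$, and the average in (2) is taken over $\mathcal S_r$. Sampled clients set $c_i^{r+1}=\frac1K\sum_k\nabla F(x_i^{r,k};\xi_i^{r,k})$. The others keep their control variables.

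**Convergence property.**

**Theorem 4.** *Let Assumptions 1 and 2 hold, and let $\eta>0$ be arbitrary. Let $g^0=0$, and let $c_i^0$ be an average of $B=\lceil NK/(SR)\rceil$ stochastic gradients of $f_i$ at $x^0$. With $\gamma=\kappa^3\beta/L$ and $\beta$ as in (21), SCAFFOLD-M satisfies*

$$\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla f(x^r)\|^2\lesssim\sqrt{\frac{\kappa L\Delta\sigma^2}{SKR}}+\Big(\frac{HL\Delta\sigma}{\sqrt KR}\Big)^{2/3}+\frac{L\Delta}R\Big(\kappa^2+\frac{\kappa N^{2/3}}S+\sqrt{\frac{\kappa HN}S}\Big).$$

The proof is in Appendix C.

**Comparison with Cheng et al. (2024).** Letting $\eta\to0$ again recovers their bound. Their leading term now holds for all $H\le1$, in place of $H\lesssim\sqrt S/N$. For larger $H$, the loss is a factor $\sqrt\kappa$. With $S=N$, comparison with Theorem 2 shows what control variables add to momentum: they remove the term $HL\Delta$ from the leading order.

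## 5 Conclusion

FedAvg-M and SCAFFOLD-M converge with every constant local learning rate, provided the global learning rate is large enough relative to the momentum coefficient. For FedAvg-M we determined both the best attainable rate and the stability threshold, up to numerical constants.

The results have three limits. Theorem 2 concerns the leading term in $R$, with $\beta$ and $\gamma$ fixed during a run. The orbit in Theorem 3(ii) starts from nonzero momentum. We have not proved a matching lower bound for SCAFFOLD-M.

## A Preliminaries of proofs

We treat FedAvg-M as the case $S=N$ with all control variables fixed at zero. We define local iterates for every client, sampled or not. They are independent of $\mathcal S_r$. Let $\mathbb E_r$ denote expectation given the history before round $r$, and let $\tau=\gamma/\beta$.

With $t_k=k\eta$ and $A$ as in (3), put

$$u^r=A(x^r,g^r)-g^r,\qquad e^r=\frac1{SK}\sum_{i\in\mathcal S_r}\sum_k\big(\nabla F(x_i^{r,k};\xi_i^{r,k})-c_i^r+c^r\big)-A(x^r,g^r).$$

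Both algorithms then read

$$g^{r+1}=g^r+\beta(u^r+e^r),\qquad x^{r+1}=x^r-\gamma g^{r+1}.\tag{4}$$

Let $z^{r,k}=x^r-t_kg^r$, and define

$$\begin{aligned}
\mathcal E_r&=\mathbb E\big[\kappa^2\|g^r\|^2+\|u^r\|^2\big],\\
Y_r&=\frac1N\sum_i\mathbb E\|\nabla f_i(x^r)-c_i^r\|^2,\\
U_r&=\max_{k<K}\frac1N\sum_i\mathbb E\|x_i^{r,k}-z^{r,k}\|^2.
\end{aligned}$$

The drift $U_r$ is measured from the moving point $z^{r,k}$, not from $x^r$. A bar denotes the average over $0\le r<R$. Smoothness gives

$$\|\nabla f(x^r-sg^r)\|\le\|u^r\|+\kappa\|g^r\|\qquad(0\le s\le h).\tag{5}$$

In particular, $\mathbb E\|\nabla f(x^r)\|^2\le2\mathcal E_r$.

Set $s_k=t_k+\frac1{4L}$. These numbers have mean $m=\frac h2+\frac1{4L}$ and lie in $[0,2m]$. Our Lyapunov function is

$$V(x,g)=\frac1K\sum_kf\big(x-(s_k-\gamma)g\big)-f^*+\frac{\tau+m}2\|g\|^2.$$

**Lemma 5.** *Suppose $\gamma L\le1/2$. Drop the index $r$, and let $V^+$ be the value of $V$ after the step (4). Then $\|D\|\le\frac{Lh^2}4\|g\|$, and there is a vector $D'$, determined by $(x,g)$, such that $\|D'\|\le\frac m4\|g\|$ and*

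$$\begin{aligned}
V^+-V\le{}&-\gamma\Big(\frac34-\gamma L\Big)\|g\|^2-\beta m\|u\|^2-\beta\langle D+D',u\rangle\\
&+\big\langle\gamma g-\beta mu-\beta(D+D'),e\big\rangle+\beta^2\Big(4Lm^2+\frac{\tau+m}2\Big)\|u+e\|^2.
\end{aligned}\tag{6}$$

*Proof.* The weights $t_k-h/2$ sum to zero. Subtracting $\nabla f(x-\frac h2g)$ from each gradient in $D$ therefore gives the bound on $D$.

Let $p_k=\nabla f(x-t_kg)$ and $q_k=\nabla f(x-(s_k-\gamma)g)$, so that $\|q_k-p_k\|\le\|g\|/4$. Put $D'=\frac1K\sum_ks_k(q_k-p_k)$. Then $\|D'\|\le m\|g\|/4$ and $\frac1K\sum_ks_kq_k=mA+D+D'$.

With $w=u+e$, the point $x-(s_k-\gamma)g$ moves by $-\gamma g-\beta s_kw$. By smoothness, the average of $f$ in $V$ changes by at most

$$-\gamma\langle A,g\rangle+\frac\gamma4\|g\|^2-\beta\langle mA+D+D',w\rangle+L\gamma^2\|g\|^2+4Lm^2\beta^2\|w\|^2.$$

The last term of $V$ changes by $(\gamma+\beta m)\langle g,w\rangle+\frac{\tau+m}2\beta^2\|w\|^2$. Adding the two and substituting $A=g+u$ gives (6). ∎

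**Lemma 6.** *If $\beta H\le1/2$, then*

$$L^2U_r\lesssim\beta^2H^2\Big(\frac{\sigma^2}K+Y_r+\mathcal E_r\Big),\tag{7}$$

$$\mathbb E\|\mathbb E_re^r\|^2\le L^2U_r,\qquad\mathbb E\|e^r\|^2\lesssim\frac{\sigma^2}{SK}+L^2U_r+\frac{\mathbf 1_{S<N}}S(Y_r+\mathcal E_r).\tag{8}$$

*Proof.* The local updates give

$$x_i^{r,k}-z^{r,k}=-\beta\eta\sum_{j<k}\big(\nabla F(x_i^{r,j};\xi_i^{r,j})-c_i^r+c^r-g^r\big).$$

Split each summand into four parts:

- the gradient noise, which is a martingale difference;
- $\nabla f_i(x_i^{r,j})-\nabla f_i(z^{r,j})$;
- $\nabla f_i(z^{r,j})-\nabla f_i(x^r)-g^r$, which has norm at most $\kappa\|g^r\|$;
- $\nabla f_i(x^r)-c_i^r+c^r$, whose mean over $i$ is $\nabla f(x^r)$ and whose mean square is at most $Y_r+2\mathcal E_r$.

Minkowski's inequality yields

$$\sqrt{U_r}\le\beta h\Big(\frac{\sigma}{\sqrt{K-1}}+L\sqrt{U_r}+\sqrt{\mathcal E_r}+\sqrt{Y_r+2\mathcal E_r}\Big),$$

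which proves (7).

Next, $e^r$ is a sum of three terms. The first is the averaged gradient noise, with conditional mean zero and second moment at most $\sigma^2/(SK)$. The second is the average of $\nabla f_i(x_i^{r,k})-\nabla f_i(z^{r,k})$, with second moment at most $L^2U_r$.

The third is the error made by averaging the vectors $\frac1K\sum_k\nabla f_i(z^{r,k})-c_i^r$ over $\mathcal S_r$ instead of over all clients. It has conditional mean zero and vanishes if $S=N$. Its second moment is at most $2(Y_r+\mathcal E_r)/S$. This proves (8). ∎

**Lemma 7.** *If $g^0=0$, $\gamma=\kappa^3\beta/L$ and $\beta\kappa^3\le1/64$, then*

$$\bar{\mathcal E}\lesssim\frac{L\Delta}{\beta\kappa R}+\frac{\beta\kappa^2\sigma^2}{SK}+(\beta\kappa H)^2\frac{\sigma^2}K+\Big((\beta\kappa H)^2+\mathbf 1_{S<N}\frac{\beta\kappa^2}S\Big)(\bar Y+\bar{\mathcal E}).\tag{9}$$

*Proof.* Put $\alpha=\beta\kappa/L$, $P=\kappa\|g\|$ and $b=\|\mathbb E_re\|$. We have $\kappa/4\le mL\le\kappa/2$ and $Lh^2/4+m/4\le Lm^2$. Hence

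$$\gamma=\alpha\kappa^2,\qquad\frac\alpha4\le\beta m\le\frac\alpha2,\qquad\beta\|D+D'\|\le\frac{\alpha P}4,\qquad\beta^2\Big(4Lm^2+\frac{\tau+m}2\Big)\le2\alpha\beta\kappa^2.$$

Since $\gamma L\le1/64$ and $4\beta\kappa^2\le1/16$, inequality (6) gives

$$\begin{aligned}
\frac{\mathbb E_rV^+-V}\alpha&\le-\frac{47}{64}P^2-\frac3{16}\|u\|^2+\frac14P\|u\|+\kappa b\Big(\frac54P+\frac12\|u\|\Big)+4\beta\kappa^2\mathbb E_r\|e\|^2\\
&\le-\frac1{16}\big(P^2+\|u\|^2\big)+3\kappa^2b^2+4\beta\kappa^2\mathbb E_r\|e\|^2.
\end{aligned}$$

The second line uses

$$\tfrac14P\|u\|\le\tfrac14P^2+\tfrac1{16}\|u\|^2,\qquad\tfrac54\kappa bP\le\tfrac14P^2+\tfrac{25}{16}\kappa^2b^2,\qquad\tfrac12\kappa b\|u\|\le\tfrac1{16}\|u\|^2+\kappa^2b^2.$$

Now sum over $r$, use $V\ge0$ and $V(x^0,0)\le\Delta$, and apply Lemma 6. ∎

In the constructions below, $\Upsilon:\mathbb R\to[0,1]$ is a fixed smooth even function that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. We also set $\omega=2\pi/(\eta K)$, so that $\sum_ke^{\mathrm i\omega t_k}=0$.

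## B FedAvg with momentum

### B.1 Proof of Theorem 1

For a small numerical constant $c_0$, take

$$\beta=c_0\min\left\{\frac1{\kappa^3},\ \sqrt{\frac{L\Delta}{\kappa^3R\,(\sigma^2/(NK)+HL\Delta)}},\ \frac1\kappa\Big(\frac{L\Delta}{H^2(G_0+\sigma^2/K)R}\Big)^{1/3}\right\}.\tag{10}$$

Since $x^r-x^0=-\gamma\sum_{j=1}^rg^j$, smoothness and the Cauchy–Schwarz inequality give

$$Y_r\le2G_0+2(\gamma LR/\kappa)^2\,\bar{\mathcal E}\qquad(r<R).\tag{11}$$

Substituting in (9),

$$\bar{\mathcal E}\lesssim\frac{L\Delta}{\beta\kappa R}+\frac{\beta\kappa^2\sigma^2}{NK}+(\beta\kappa H)^2\Big(G_0+\frac{\sigma^2}K\Big)+\big[(\beta\kappa H)^2+(\beta^2\kappa^3HR)^2\big]\bar{\mathcal E}.$$

The bracket is at most $c_0^2+c_0^4$, so the last term can be absorbed into the left side. Inserting (10) and using $\mathbb E\|\nabla f(x^r)\|^2\le2\mathcal E_r$ proves the theorem. ∎

### B.2 Proof of Theorem 2

Let $E$ be the limit inferior in the theorem. We may assume $E<\infty$. Choose a sequence of horizons and parameters along which $\sqrt R\,\mathrm{Err}_R(\beta,\gamma)\to E$.

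In this subsection, $O$, $\Omega$ and $o$ refer to this sequence. They may depend on the sequence and on the fixed problem parameters, and they are uniform in $r$. Gradients are exact except in Step 3.

For a one-dimensional quadratic client with curvature $\lambda$, each local direction is $1-\beta\eta\lambda$ times the previous one. Its average direction is therefore

$$\phi(\lambda)\big[\beta f_i'(x^r)+(1-\beta)g^r\big],\qquad\phi(\lambda)=\frac1K\sum_k(1-\beta\eta\lambda)^k.$$

If $\beta h\lambda\le1$, Bernoulli's inequality gives $\phi(\lambda)\ge1-\beta h\lambda/2$. If also $\lambda\ge0$, then $\phi(\lambda)\le1$.

**Step 1: $\beta$ and $\gamma$ cannot be too small.** Give every client $\frac\lambda2x^2$, where $\lambda=\min\{L,1/(\beta h)\}$, and let $\lambda(x^0)^2=2\Delta$. Put $\mu=(1-\beta)\phi(\lambda)$ and $a=\gamma\beta\lambda\phi(\lambda)$. Then $0\le\mu<1$, $1-\mu\le\beta\kappa$, and

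$$x^{r+1}=(1+\mu-a)x^r-\mu x^{r-1},\qquad x^{-1}=x^0.\tag{12}$$

If $a>2(1+\mu)$, then $|x^r|$ is nondecreasing by induction. Otherwise the characteristic roots $z_1,z_2$ lie in the closed unit disk. The Cayley–Hamilton theorem for the $r$-th power of the companion matrix gives

$$\mu^rx^0=(z_1^r+z_2^r)x^r-x^{2r},\qquad\text{so}\qquad\mu^r|x^0|\le2|x^r|+|x^{2r}|.$$

Square this inequality and sum over $r<R/2$. In both cases we obtain

$$\mathrm{Err}_R\gtrsim\lambda\Delta\min\Big\{1,\frac1{\beta\kappa R}\Big\}.\tag{13}$$

Induction also gives $|g^{r+1}|\le\lambda\max_{j\le r}|x^j|$. Hence $|x^r-x^0|\le|x^0|/2$ for $r\le1/(3\gamma\lambda)$, and $\mathrm{Err}_R\gtrsim\lambda\Delta\min\{1,1/(\gamma\lambda R)\}$.

Since $\lambda\ge\min\{L,1/h\}$ and $\mathrm{Err}_R=O(R^{-1/2})$, both $\beta$ and $\gamma$ are $\Omega(R^{-1/2})$.

**Step 2: they cannot be too large.** Let $\lambda=\frac12\min\{L,1/h\}$, $\nu=\beta h\lambda^2/8$ and $x_*=\sqrt{2\Delta/\nu}$. Note that $\nu\le\lambda/16$. Start at $x^0=0$, and give half of the clients each of

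$$f_\pm(x)=\frac\nu2(x-x_*)^2\pm\frac\lambda2x^2.$$

Write $\phi_\pm=\phi(\nu\pm\lambda)$, $\bar\phi=(\phi_++\phi_-)/2$ and $v^r=-g^r$. Then

$$v^{r+1}=\bar\phi(1-\beta)v^r+\beta\bar\phi\nu x_*+\frac\beta2\big[\phi_-(\lambda-\nu)-\phi_+(\lambda+\nu)\big]x^r.$$

The bracket is at least $\beta h(\lambda-\nu)^2/2-2\nu>0$, and $\bar\phi\ge1-\beta/2$. By induction, $x^r,v^r\ge0$ and

$$v^{r+1}\ge(1-\beta)^2v^r+\beta\nu x_*/2.$$

Thus $v^r\ge\nu x_*/8$ for $r\ge1/\beta$. As $1/\beta=o(R)$, we get $x^r\ge\gamma\nu Rx_*/32$ for $r\ge R/2$. Therefore

$$\mathrm{Err}_R\gtrsim\nu\Delta\,(\gamma\nu R/32-1)_+^2.$$

Here $\nu$ is a fixed multiple of $\beta=\Omega(R^{-1/2})$, so this forces $\beta\gamma R=O(1)$. Passing to a subsequence,

$$\beta\sqrt R\to b\in(0,\infty),\qquad\gamma/\beta\to\tau_*\in(0,\infty).$$

In Step 1 we now have $\lambda=L$ for large $R$, so (13) gives

$$E\gtrsim\frac{L\Delta}{\kappa b}.\tag{14}$$

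**Step 3: noise.** Take $F(x;\xi)=\frac L2x^2+\xi x$ with $\xi$ uniform on $\{\pm\sigma\}$, and $x^0=0$. Recursion (12) holds with $\lambda=L$ and an added independent noise of variance $s^2\sim\gamma^2\beta^2\sigma^2/(NK)$. Moreover $1-\mu\sim\beta(1+H/2)$ and $a\sim\gamma\beta L$.

The transition matrix of $(x,g)$ is

$$I+\beta\begin{pmatrix}0&-\tau_*\\L&-1-H/2\end{pmatrix}+o(\beta).$$

The displayed $2\times2$ matrix has eigenvalues with negative real parts. So the $r$-th power of the transition matrix is $O(e^{-c\beta r})$ for some $c>0$. For $r\ge R/2$, the variance of $x^r$ is thus asymptotic to its stationary value

$$\frac{(1+\mu)s^2}{a(1-\mu)(2+2\mu-a)}\sim\frac{\gamma\sigma^2}{L(2+H)NK}.$$

It follows that

$$E\gtrsim\frac{\tau_*bL\sigma^2}{\kappa NK}.\tag{15}$$

**Step 4: oscillations that cancel along the local path.** We build two problems on which the server moves at unit speed. The gradient has an oscillating part of size $\asymp H$ that cancels over the $K$ query points.

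*Construction.* On $\mathbb R^2$, start at the origin and give half of the clients each of

$$f_\pm(y,z)=f_0(y)+\rho(y)\pm\varphi(y,z),\qquad\rho(y)=\frac L{4\omega^2}\big(1-\Upsilon(y/R^{1/4})\big)\sin\omega y.$$

The first three derivatives of $\rho$ are $O(1)$, and $|\rho''|\le L/4+o(1)$. By the choice of $\omega$,

$$\frac1K\sum_k\rho'(y+t_k)=o(1)\quad\text{uniformly in }y.\tag{16}$$

In problem (a), let $\ell=3\gamma R$, $f_0'(y)=-\min\{1,(2-y/\ell)_+\}$, $\varphi=0$ and $\psi=0$.

For problem (b), let $\Psi(s)=s$ for $s\le1$ and $\Psi(s)=\sqrt{2s-1}$ for $s\ge1$. Then $\Psi\Psi'=\min\{s,1\}$. Put

$$\Xi(s,w)=w\Psi(s)\,\Upsilon\big(w/\sqrt{1+s^2}\big).$$

On the support of $\Xi$ and for $j\le2$, the $j$-th derivatives of $w\Psi(s)$ are $\lesssim(1+|s|)^{2-j}$, and those of the cutoff are $\lesssim(1+|s|)^{-j}$. So $\nabla\Xi$ is Lipschitz with a numerical constant $C_\Xi$. Let $L'=L/(2C_\Xi)$ and $\ell=4/(\beta hL'^2)$, and set

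$$f_0'(y)=-1+2\min\{y/\ell,1\},\qquad\varphi(y,z)=L'\ell^2\,\Xi(y/\ell,z/\ell),\qquad\psi(y)=L'\ell\,\Psi(y/\ell).$$

For large $R$, both problems have $L$-smooth clients, gap at most $2\ell$, and $\nabla f_\pm(0)=(-1,0)$. In both, $\varphi$ is odd in $z$ and equals $z\psi(y)$ for $|z|\le\ell$. Furthermore,

$$f_0'(y)-\frac{\beta h}2\psi(y)\psi'(y)=-1\qquad(0\le y\le3\gamma R).\tag{17}$$

For $|y|\le3\gamma R$ we have $\psi=O(1/\beta)$, while $f_0'$ and $\psi'$ are $O(1)$ and $O(\beta)$-Lipschitz.

*Dynamics.* By the symmetry $z\mapsto-z$, the server state has the form $x^r=(y^r,0)$, $g^r=(-v^r,0)$. Suppose $v^j\in[0,2]$ for all $j\le r$, so that $0\le y^r\le2\gamma R$. Induction on $k$ shows that the local iterates are

$$\big(y^r+t_kv^r,\ \mp\beta t_k\psi(y^r)\big)+O(\beta).$$

Using (17),

$$v^{r+1}=(1-\beta)v^r+\beta-\frac\beta K\sum_k\rho'(y^r+t_kv^r)+O(\beta^2).\tag{18}$$

While $y^r\le R^{1/4}-2h$, the sum in (18) vanishes. During this phase $v^r\in[0,2]$ and $v^r=1-(1-\beta)^r+O(\beta)$. The phase lasts a number of rounds of order $R^{3/4}$, which is much larger than $1/\beta$. So $w^r:=v^r-1$ is $o(1)$ when it ends.

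We claim that $w^r$ stays $o(1)$. Put $\Lambda(y)=\frac1K\sum_kt_k\rho'(y+t_k)$, so that $\Lambda,\Lambda',\Lambda''=O(1)$. By (16), (18) and Taylor's formula,

$$w^{r+1}=\big(1-\beta-\beta\Lambda'(y^r)\big)w^r+\beta\big(O(|w^r|^2)+o(1)\big).$$

Since $y^{r+1}-y^r=\gamma(1+w^{r+1})$, we also have

$$\frac\beta\gamma\big(\Lambda(y^{r+1})-\Lambda(y^r)\big)=\beta\Lambda'(y^r)+O(\beta|w^r|+\beta^2).$$

Let $\hat w^r=w^r\exp(\beta\Lambda(y^r)/\gamma)$. The exponential factor is bounded above and away from zero. In the recursion for $\hat w^r$ the terms in $\Lambda'$ cancel, leaving

$$|\hat w^{r+1}|\le(1-\beta)|\hat w^r|+\beta\big(C|\hat w^r|^2+\epsilon_R\big),\qquad\epsilon_R\to0.$$

Every bound $|\hat w^r|\le\epsilon$ with $2\epsilon_R\le\epsilon\le1/(2C)$ is therefore preserved. This proves the claim, and keeps $v^r$ in $[0,2]$.

*Error.* After $o(R)$ rounds, $y^r$ advances by $\gamma(1+o(1))$ per round, and $\rho'(y^r)=\frac L{4\omega}\cos\omega y^r$. Averaging over periods of the cosine,

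$$\frac1R\sum_{r<R}\|\nabla f(x^r)\|^2=\frac1{\gamma R}\int_0^{\gamma R}f_0'(y)^2\,dy+\frac{L^2}{32\omega^2}+o(1)\gtrsim\kappa^2.$$

Here we used $L/\omega\asymp H$, and that the first term is $1$ in (a) and at least $1/4$ in (b).

Finally, replace $f_\pm$ by $\epsilon^2f_\pm(\cdot/\epsilon)$ with $\epsilon^2=\Delta/(2\ell)$. This preserves smoothness and multiplies iterates and gradients by $\epsilon$. The gap becomes at most $\Delta$, and $G_0=\epsilon^2\le2L\Delta$ for large $R$. Thus $\mathrm{Err}_R\gtrsim\kappa^2\Delta/\ell$, and problems (a) and (b) give, respectively,

$$E\gtrsim\frac{\kappa^2\Delta}{\tau_*b},\qquad E\gtrsim\kappa^2HbL\Delta.\tag{19}$$

**Step 5: combining the bounds.** Multiplying (15) by the first bound in (19) gives $E^2\gtrsim\kappa L\Delta\sigma^2/(NK)$. Multiplying (14) by the second gives $E^2\gtrsim\kappa H(L\Delta)^2$. ∎

### B.3 Proof of Theorem 3

Replacing $(f_i,g,\eta,\gamma)$ by $(hf_i,hg,\eta/h,\gamma/h)$ leaves the model iterates unchanged. We may therefore assume $h=1$ and $L=H\ge1$. The two hypotheses become $\tau\ge4H^{4/3}$ and $\tau\le c_1H^{4/3}$.

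**Part (i).** Here $O(\cdot)$ may depend on $H$ and $\tau$. Write $p(s)=\nabla f(x-sg)$, $\mu_{kl}=(t_k+t_l)/2$ and $\nu_{kl}=(t_k-t_l)/2$. Define

$$W(x,g)=\frac1{K^2}\sum_{k,l}\Big(\mu_{kl}-\frac12\Big)\int_{1/2}^{\mu_{kl}}\big\langle p(s+\nu_{kl}),\,p(s-\nu_{kl})\big\rangle\,ds.$$

This is an integral of $\langle p(s),p(s')\rangle$ against a positive measure on $[0,1]^2$ of mass at most $1/4$. Since $\langle p,p'\rangle\ge-\|p-p'\|^2/4$, we have $W\ge-H^2\|g\|^2/16$. Hence $\tilde V=V+W/\tau$ is nonnegative. Also $\tilde V(x^0,g^0)=O(\Delta+\|g^0\|^2)$, because $\|\nabla f(x^0)\|^2\le2L\Delta$.

Replacing $x$ by $x-tg$ replaces $p(s)$ by $p(s+t)$. Therefore

$$\frac d{dt}\Big|_{t=0}W(x-tg,g)=\frac1{K^2}\sum_{k,l}\Big(\mu_{kl}-\frac12\Big)\Big[\langle p(t_k),p(t_l)\rangle-\big\langle p(\tfrac12+\nu_{kl}),p(\tfrac12-\nu_{kl})\big\rangle\Big].$$

The involution $(k,l)\mapsto(K-1-l,K-1-k)$ preserves $\nu_{kl}$ and negates $\mu_{kl}-\frac12$. So the second inner products cancel in the sum. The first ones sum to exactly $\langle D,A\rangle$.

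Split a step of (4) into the move $(x,g)\mapsto(x-\gamma g,g)$ and the remainder. By the identity above, the first move changes $W$ by $\gamma\langle D,A\rangle+O(\beta^2\mathcal E_r)$. The remainder changes each $p(s)$ by at most $H\beta(1+\gamma)\|u+e\|$. With (5), this gives

$$W^+-W\le\gamma\langle D,A\rangle+\frac{\beta H}2\big(\|u\|+\kappa\|g\|\big)\|u\|+O(\delta_r),$$

where $\delta_r=\beta\sqrt{\mathcal E_r}\,\|e\|+\beta^2(\mathcal E_r+\|e\|^2)$.

Divide by $\tau$ and add (6). Since $A=g+u$, the terms $\beta\langle D,u\rangle$ cancel. Using $\|D\|\le H\|g\|/4$, $\frac12\le m\le\frac34$ and $\kappa\le2H$, we get $\tilde V^+-\tilde V\le-\beta Q+O(\delta_r)$, where

$$Q=\Big(\frac{3\tau}4-\frac H4\Big)\|g\|^2+\Big(\frac12-\frac H{2\tau}\Big)\|u\|^2-\Big(\frac3{16}+\frac{H^2}\tau\Big)\|g\|\|u\|.$$

When $\tau\ge4H^{4/3}$, the first two coefficients are at least $\tau/2$ and $3/8$, and the third is at most $\sqrt\tau/4$. Thus $Q\ge\frac14(\tau\|g\|^2+\|u\|^2)$.

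Sum over $r$, apply Young's inequality to $\delta_r$, and bound $\|e^r\|^2$ by Lemma 6 and (11). This gives

$$\bar{\mathcal E}=O\Big(\frac{\Delta+\|g^0\|^2}{\beta R}+\beta^2G_0+(\beta+\beta^4R^2)\bar{\mathcal E}\Big).$$

For $\beta\le\beta_0/\sqrt R$ with $\beta_0$ small, the last term is absorbed. This proves (i).

**Part (ii).** Here $O(\cdot)$ hides only numerical constants. We have $t_k=k/(K-1)$ and $\omega\in[\pi,2\pi)$. Let $M_j=\frac1K\sum_kt_k^je^{\mathrm i\omega t_k}$ and $\upsilon=e^{2\pi\mathrm i/K}$. Summing the series gives

$$M_0=0,\qquad M_1=\frac1{(K-1)(\upsilon-1)},\qquad M_2=\frac{M_1}{K-1}\Big(K-\frac{2\upsilon}{\upsilon-1}\Big).$$

Since $\operatorname{Re}\frac{2\upsilon}{\upsilon-1}=1$, we have $1\ge|M_2|\ge|M_1|\ge1/(2\pi)$.

*A rotation-invariant family.* Let $\varrho_0$ be a large numerical constant. Let $\varrho$ be the least number at least $\varrho_0+\sqrt\tau$ for which $n=\omega\varrho$ is an integer, and put $\varepsilon=\varrho^{-3/2}$. Write points of $\mathbb R^4=\mathbb C^2$ as $(\zeta,z)$, with $\zeta=(\varrho+d)e^{\mathrm i\vartheta}$. For $\theta=(\lambda,p,q)\in\mathbb R\times\mathbb R\times\mathbb C$, define

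$$f_\theta(\zeta,z)=\Upsilon(d)\,\Upsilon(|z|)\Big\{\varrho\lambda d+\varepsilon^{-1}\operatorname{Re}\big[\bar z\,e^{\mathrm in\vartheta}\,(p\bar M_1+2qd)\big]\Big\}.$$

This function is smooth and compactly supported. On its support, the first two derivatives of $d$ and of $e^{\mathrm in\vartheta}$ are $O(1)$. Hence $\|\nabla^2f_\theta\|\lesssim\varrho^{3/2}\|\theta\|$. The function is invariant under the rotations

$$\mathcal R_t(\zeta,z)=(e^{\mathrm it/\varrho}\zeta,\ e^{\mathrm i\omega t}z).$$

*The orbit equation.* Take $x^0=(\varrho,\varepsilon)$ and $g^0=(\mathcal R_{-\gamma}x^0-x^0)/\gamma$. Let $x^{0,k}$ be the local iterates in round zero. We will choose $\theta$ so that

$$\frac1K\sum_k\nabla f_\theta(x^{0,k})=g^0+\frac{\mathcal R_\gamma g^0-g^0}\beta.\tag{20}$$

Then $g^1=\mathcal R_\gamma g^0$ and $x^1=\mathcal R_\gamma x^0$. By invariance, $x^r=\mathcal R_{r\gamma}x^0$ for all $r$, so $\|\nabla f_\theta(x^r)\|$ is constant.

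With $\gamma=\tau\beta$, both sides of (20) extend smoothly to $\beta=0$. At $\beta=0$ we have $g^0=-(\mathrm i,\mathrm i\omega\varepsilon)$, and the right side equals

$$\big(\tau/\varrho-\mathrm i,\ \varepsilon(\tau\omega^2-\mathrm i\omega)\big).$$

The local iterates become $\big(\varrho+\mathrm it_k,\ \varepsilon(1+\mathrm i\omega t_k)\big)$. They do not depend on $\theta$, so the left side $(A_\zeta,A_z)$ is linear in $\theta$.

*Solving at $\beta=0$.* Near these points the cutoffs equal $1$. Their coordinates satisfy

$$\vartheta_k=\frac{t_k}\varrho+O(\varrho^{-3}),\qquad d_k=\frac{t_k^2}{2\varrho}+O(\varrho^{-3}),\qquad E_k:=e^{\mathrm in\vartheta_k}=e^{\mathrm i\omega t_k}+O(\varrho^{-2}).$$

With $J_k=E_k(p\bar M_1+2qd_k)$, the gradients there are $\nabla_zf_\theta=J_k/\varepsilon$ and

$$\nabla_\zeta f_\theta=e^{\mathrm i\vartheta_k}\Big\{\varrho\lambda+2\operatorname{Re}\big[(1-\mathrm i\omega t_k)E_kq\big]+\frac{\mathrm in}{\varrho+d_k}\operatorname{Re}\big[(\mathrm i+\omega t_k)J_k\big]\Big\}.$$

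Averaging over $k$ and using $M_0=0$,

$$\Big(\frac{\operatorname{Re}A_\zeta}\varrho,\ \operatorname{Im}A_\zeta,\ \varepsilon\varrho A_z\Big)=\Big(\lambda,\ \frac\lambda2+\omega^2|M_1|^2p,\ M_2q\Big)+O\Big(\frac{\|\theta\|}\varrho\Big).$$

The main term is a triangular linear map whose inverse has norm $O(1)$. For large $\varrho_0$, the full map is therefore invertible, with inverse of norm $O(1)$.

In the same coordinates, the right side of (20) is

$$\Big(\frac\tau{\varrho^2},\ -1,\ \frac{\tau\omega^2-\mathrm i\omega}{\varrho^2}\Big)=O(1).$$

So (20) has a solution with $\|\theta\|=O(1)$ at $\beta=0$. It satisfies $\omega^2|M_1|^2p=-1-\tau/(2\varrho^2)+O(1/\varrho)$. Thus $p\ne0$, and $\nabla_zf_\theta(x^0)=p\bar M_1/\varepsilon\ne0$.

*Small positive $\beta$.* By the implicit function theorem, the solution continues to all small $\beta>0$. The resulting function has smoothness constant $\lesssim\varrho^{3/2}\lesssim(1+\tau)^{3/4}$. This is at most $H$ when $C_1$ is large and $c_1$ is small.

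As $\beta\to0$, the gap and $\|g^0\|$ stay bounded, while $\|\nabla f_\theta(x^0)\|$ has a positive limit. This proves (ii). ∎

## C SCAFFOLD with momentum

**Proof of Theorem 4.** For a small numerical constant $c_0$, take

$$\beta=c_0\min\left\{\frac1{\kappa^3},\ \frac S{\kappa^2N^{2/3}},\ \sqrt{\frac S{\kappa^3HN}},\ \sqrt{\frac{SKL\Delta}{\kappa^3\sigma^2R}},\ \frac1\kappa\Big(\frac{KL\Delta}{H^2\sigma^2R}\Big)^{1/3}\right\}.\tag{21}$$

Each control variable is refreshed with probability $p=S/N$. Hence

$$\frac1N\sum_i\mathbb E\|c_i^{r+1}-\nabla f_i(x^r)\|^2\le(1-p)Y_r+3p\Big(\frac{\sigma^2}K+L^2U_r+\mathcal E_r\Big).$$

Also $L^2\,\mathbb E\|x^{r+1}-x^r\|^2\le\beta^2\kappa^4\mathcal E_{r+1}$. Apply Young's inequality with weights $1+p/2$ and $1+2/p$, and then use (7). Since $\beta H\le c_0$ is small, there is a numerical constant $C$ such that

$$Y_{r+1}\le\Big(1-\frac p4\Big)Y_r+Cp\Big(\frac{\sigma^2}K+\mathcal E_r\Big)+\frac{3\beta^2\kappa^4}p\,\mathcal E_{r+1}.$$

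The initialization gives $Y_0\le\sigma^2/B\le pR\sigma^2/K$. Summing over $r\le R-2$,

$$\bar Y\lesssim\frac{\sigma^2}K+\Big(1+\frac{\beta^2\kappa^4N^2}{S^2}\Big)\bar{\mathcal E}.$$

Insert this bound into (9). The coefficient of $\bar{\mathcal E}$ on the right is at most a numerical multiple of

$$(\beta\kappa H)^2+\frac{\beta\kappa^2}S+\Big(\frac{\beta^2\kappa^3HN}S\Big)^2+\frac{\beta^3\kappa^6N^2}{S^3}\le4c_0.$$

Absorbing this term leaves

$$\bar{\mathcal E}\lesssim\frac{L\Delta}{\beta\kappa R}+\frac{\beta\kappa^2\sigma^2}{SK}+(\beta\kappa H)^2\frac{\sigma^2}K.$$

Substituting (21) and using $\mathbb E\|\nabla f(x^r)\|^2\le2\mathcal E_r$ completes the proof. ∎
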